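# Multi-Sweep Asynchronous Successive Overrelaxation with Graded Steps for Linear Complementarity Problems with Nonnegative Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix is said to have **nonnegative pivots** if each principal submatrix has an $LDU$ factorization with $D\ge 0$. This class contains all P-matrices, all adequate matrices and the optimality systems of strictly convex quadratic programs. We prove that asynchronous successive overrelaxation (SOR) converges on every solvable linear complementarity problem with such a matrix. The step lengths must be small and must decrease geometrically with the component index, and the relative update frequencies and the reuse of outdated values must be bounded. If components are handed out cyclically to a fixed number of processors, neither synchronization nor a delay bound is needed. For **sufficient** matrices the condition is exact: suitable step lengths exist for every bound on the delays and update gaps if and only if the matrix has nonnegative pivots after a renumbering.

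**Key Words:** Linear complementarity, asynchronous algorithm, SOR, sufficient matrix, Gaussian elimination

**Abbreviated Title:** Graded Asynchronous SOR for LCP

## 1. Introduction

This paper asks for which matrices $M\in R^{n\times n}$ asynchronous SOR can be made to solve the linear complementarity problem

$$z\ge 0,\qquad Mz+q\ge 0,\qquad z^T(Mz+q)=0 \tag{1.1}$$

for every $q$ for which a solution exists. The algorithm was introduced in [7] for symmetric $M$. Its parameters are a relaxation factor $\omega$ and a positive diagonal matrix $E$. De Leone, Mangasarian and Shiau [8, Theorem 2.5] used Baudet's theorem [4] to prove convergence without symmetry and with any finite number of sweeps between synchronizations. They require $M$ to be an H-matrix with positive diagonal $D$, that is, $\rho(B)<1$ for $B=D^{-1}|M-D|$. They take $E=D^{-1}$ and allow $0<\omega<2/(1+\rho(B))$.

The later theory of asynchronous multisplittings [2, 3] generalizes the algorithm, but for nonsymmetric problems it also rests on H-matrices. Weak diagonal dominance is treated in [17], symmetric problems with small steps in [16], and nonexpansive operators with randomly chosen components in [14]. Projection methods of a different, synchronous kind solve P-matrix problems [1]; see [12] for a recent survey. For linear equations, Chazan and Miranker [5] showed that dominance is unavoidable if one fixed iteration must converge under all schedules. This leaves open what can be achieved when $E$ is chosen according to the degree of asynchronism.

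Section 2 proves convergence for all solvable problems whose matrix has nonnegative pivots, with explicit, geometrically graded steps and under two bounds on the schedule (Theorem 2.7). Such a matrix need not be symmetric, diagonally dominant, semidefinite or nonsingular, and the solution set may be unbounded. When delays are bounded, a leading H-matrix block may keep its usual steps (Theorem 2.8). If that block is all of $M$, this is the theorem of [8].

Section 3 proves the converse for sufficient matrices, which include all P-matrices and all positive semidefinite matrices. If no renumbering gives nonnegative pivots, then for large $k$ no choice of $\omega E$ converges on all solvable problems under all schedules with delays and update gaps at most $k$ (Theorem 3.2). We also show that the grading cannot be avoided in general (Proposition 3.3).

Several ideas are borrowed. Fisher and Fuller [10] used graded diagonal scaling to stabilize synchronous iterations for linear equations with nonzero leading minors. Separated time scales for piecewise linear dynamics appear in [13]. Measuring delays by the number of concurrent computations is familiar from asynchronous gradient methods [11]. Section 3 uses an invariant subspace argument from the theory of the joint spectral radius [9] and the classical mechanism of parametric resonance. The main difficulty here comes from zero pivots, which destroy contraction. We therefore estimate the total length of the path of the iterates.

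We use the following notation. The norm $\|\cdot\|$ and all distances refer to the 1-norm, $t_+=\max\{t,0\}$, and $\rho$ is the spectral radius. We write $w(x)=Mx+q$, $x_{>j}=(x_{j+1},\dots,x_n)$, and $S$ for the solution set of (1.1). The unit vectors are $e_j$, and $M_\alpha$ is the principal submatrix on an index set $\alpha$, taken in increasing order. Following [6], $M$ is *sufficient* if, for both $A=M$ and $A=M^T$,

$$u_j(Au)_j\le 0\ \text{ for all } j\quad\Longrightarrow\quad u_j(Au)_j=0\ \text{ for all } j.$$

It is *adequate* if the conclusion can be strengthened to $Au=0$. Symmetric positive semidefinite matrices and P-matrices (those with positive principal minors) are adequate, and H-matrices with positive diagonal are P-matrices [6].

## 2. The Multi-Sweep Asynchronous Algorithm with Graded Steps

We use the iteration of [8] and call $h_j=\omega E_{jj}>0$ the step length of component $j$.

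**2.1 Asynchronous SOR Algorithm** Let $x^0\ge 0$. Step $i=0,1,\dots$ changes only the component $j=j_i$, according to

$$x^{i+1}_j=\big(x^i_j-h_jw_j(y^i)\big)_+,\qquad y^i_l=x_l^{s(i,l)},\quad 0\le s(i,l)\le i. \tag{2.1}$$

Every index occurs infinitely often in $\{j_i\}$.

Step $i$ *misses* step $i'$ if $s(i,j_{i'})\le i'<i$. Clearly

$$\|x^i-y^i\|\le\sum_{i'\text{ missed by }i}\|x^{i'+1}-x^{i'}\|. \tag{2.2}$$

For an integer $\tau\ge1$, a schedule is *$\tau$-admissible* if the following hold.

**(A)** For $l<j$, any stretch of consecutive steps without an update of $l$ contains at most $\tau$ updates of $j$.

**(B)** Each step is missed by at most $\tau$ updates of each component.

Three common situations are covered.

- *The $k$-sweep algorithm.* If each component is updated at least once and at most $k$ times between synchronizations, we may take $\tau=2k$.
- *Partial asynchronism with bound $k$.* This means that $s(i,l)\ge i-k$ and that any $k$ consecutive steps update every component. We may take $\tau=k$.
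- *No synchronization.* Suppose that each of $p$ processors, on becoming free, takes the next component in cyclic order, reads the shared vector and performs (2.1). A write can be missed only by the at most $p-1$ other computations then in progress. The numbers of completed updates of two components never differ by more than $p$. We may therefore take $\tau=2p$, however long the individual computations last.

By (B), $s(i,l)\to\infty$ for each $l$. Whenever this holds and $x^i\to z$, passing to the limit in (2.1) gives $z_j=(z_j-h_jw_j(z))_+$ for all $j$. Thus *the limit of a convergent run solves* (1.1).

**2.2 Definition** The matrix $M$ has *nonnegative pivots* if every $M_\alpha$ equals $LDU$ for some unit lower triangular $L$, nonnegative diagonal $D$ and unit upper triangular $U$.

To express this in terms of elimination, we define finite sets $\mathcal M_j$ of matrices indexed by $j,\dots,n$. Let $\mathcal M_1=\{M\}$. For each

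$$A=\begin{pmatrix}A_{jj}&b^T\\ c&A'\end{pmatrix}\in\mathcal M_j,$$

put $A'$ into $\mathcal M_{j+1}$. If $A_{jj}>0$, put in the Schur complement $A''=A'-cb^T/A_{jj}$ as well.

**2.3 Lemma**

(i) $M$ has nonnegative pivots if and only if, for all $j$, each $A\in\mathcal M_j$ either has $A_{jj}>0$ or has zero first row and first column.

(ii) If $M$ is sufficient, or adequate, then so is every member of every $\mathcal M_j$.

(iii) Adequate matrices have nonnegative pivots. So does $\begin{pmatrix}Q&-F^T\\F&0\end{pmatrix}$ for any $F$ and any positive definite, possibly nonsymmetric, $Q$.

**Proof** (i) Comparing first rows and columns shows that $A$ has a factorization as in Definition 2.2 in exactly two cases. Either $A_{jj}>0$ and $A''$ has one, or $A_{jj},b,c$ vanish and $A'$ has one. Forming $A''$ commutes with passing to a principal submatrix that contains $j$. The claim follows by induction.

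(ii) Extend a vector $u$ by the first component $0$ in the case of $A'$, and by $-b^Tu/A_{jj}$ in the case of $A''$. Apply the defining implication for $A$ to the extended vector. The same argument applies to the transposes.

(iii) If $A$ is adequate and $A_{jj}\le0$, the choice $u=e_j$ shows that row $j$ and column $j$ vanish. Now use (i) and (ii).

The principal submatrices of the second matrix have the same form, possibly with empty blocks. Eliminating $Q$ meets only positive pivots and leaves $FQ^{-1}F^T$. This matrix is adequate, because $u^TFQ^{-1}F^Tu\le0$ forces $F^Tu=0$. ∎

For the rest of this section, $M$ has nonnegative pivots and $S\neq\emptyset$. By Lemma 2.3(i) there are constants $\mu>0$ and $K\ge1$, depending only on $M$, such that every $A\in\mathcal M_j$ has entries of modulus at most $\mu$ and satisfies

$$A_{jj}\ge0,\qquad |A_{jl}|\le KA_{jj},\qquad |A_{lj}|\le KA_{jj}\qquad(l>j). \tag{2.3}$$

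Put $\Gamma=(1+K)^n$. Dividing $M$ and $q$ by $\mu$ and multiplying the $h_j$ by $\mu$ leaves the iterates unchanged. We therefore take $\mu=1$ in the next two lemmas and in the proofs of this section.

The following known error bound is needed only for the rate of convergence.

**2.4 Theorem** (Robinson [15]) If $S\ne\emptyset$, there are $C,\eta>0$ such that $\operatorname{dist}(x,S)\le C\|\min\{x,w(x)\}\|$ whenever $\|\min\{x,w(x)\}\|\le\eta$. The minimum is componentwise.

The first lemma carries out Gaussian elimination on the complementarity problem itself.

**2.5 Lemma** There are maps $f^j=(f^j_j,\dots,f^j_n)$ depending only on $x_j,\dots,x_n$, with $f^1=w$, for which the following hold. Write $\phi_j=f^j_j$ and $r_j(x)=|\min\{x_j,\phi_j(x)\}|$.

(i) $\phi_j$ is nondecreasing in $x_j$, and $\phi_j$ and $r_j$ are 1-Lipschitz.

(ii) For each $u\in R^{n-j}$, the set $J_j(u)=\{t:\min\{t,\phi_j(t,u)\}=0\}$ is a nonempty closed interval. Its left endpoint $a_j(u)$ is $K$-Lipschitz. Its right endpoint is $K$-Lipschitz or identically $+\infty$.

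(iii) $|f^j_l(x)-f^{j+1}_l(x)|\le Kr_j(x)$ for $l>j$ and $x\ge0$.

(iv) $r_j$ vanishes on $S$.

**Proof** We construct the maps inductively so that:

- $f^j$ is continuous;
- at each point it agrees with one of finitely many affine maps whose linear parts lie in $\mathcal M_j$;
- $f^j_l(z)=w_l(z)$ for $z\in S$ and $l\ge j$.

These properties hold for $f^1=w$. Assume them for $f^j$. The third gives (iv).

On a line segment, two affine maps either coincide or agree at no more than one point. Hence the segment splits into finitely many pieces, on each of which $f^j$ follows a single affine map. It follows that $f^j(x')-f^j(x)=\bar A(x'-x)$ for some $\bar A$ in the convex hull of $\mathcal M_j$, where only the components $j,\dots,n$ are written. This $\bar A$ satisfies (2.3) and has entries of modulus at most 1. We obtain (i) and the two relations

$$\phi_j(t',u')\ge\phi_j(t,u)\quad\text{if }\ t'-t\ge K\|u'-u\|, \tag{2.4}$$

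$$|f^j_l(t',u)-f^j_l(t,u)|\le K|\phi_j(t',u)-\phi_j(t,u)|\qquad(l>j). \tag{2.5}$$

Define

$$a_j(u)=\inf\{t\ge0:\phi_j(t,u)\ge0\},\qquad b_j(u)=\sup\big(\{0\}\cup\{t\ge0:\phi_j(t,u)\le0\}\big).$$

By (2.4),

$$a_j(u')\le a_j(u)+K\|u'-u\|,\qquad b_j(u')\ge b_j(u)-K\|u'-u\|.$$

Since $a_j(z_{>j})\le z_j$ for $z\in S$, the function $a_j$ is finite everywhere. By continuity and monotonicity, $a_j\le b_j$, and these are the endpoints of $J_j$. This proves (ii).

Now set $f^{j+1}_l(u)=f^j_l(a_j(u),u)$ for $l>j$. With $a=a_j(u)$ we have

$$|\phi_j(t,u)-\phi_j(a,u)|\le|\min\{t,\phi_j(t,u)\}|\qquad(t\ge0).$$

Indeed, for $t\ge a$ the difference is nonnegative, at most $t-a$, and at most $\phi_j(t,u)$. For $t<a$ we have $\phi_j(a,u)=0$ and $\phi_j(t,u)<0$, so equality holds. Together with (2.5) this gives (iii). By (iii) and (iv), $f^{j+1}$ agrees with $w$ on $S$.

The map $f^{j+1}$ is continuous. Fix $u$ and take one of the affine maps that agrees with $f^j$ at $(a,u)$, with linear part $A$. If $a=0$, or if the first column of $A$ vanishes, then $f^{j+1}(u)$ is given by an affine map with linear part $A'$. Otherwise $A_{jj}>0$ and $\phi_j(a,u)=0$. Solving this equation for $a$ gives an affine map with linear part $A''$. Only finitely many affine maps arise, and the induction is complete. ∎

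The second lemma bounds the distance travelled by the components beyond an index $m$. We call these components, and the steps that update them, *slow*. For a slow step $i$, with $j=j_i$, put

$$g_i=h_j|w_j(y^i)-f^{m+1}_j(x^i)|,\qquad \varepsilon_i=h_j|w_j(y^i)-\phi_j(x^i)|,$$

$$\lambda_i=|\min\{x^i_j,h_j\phi_j(x^i)\}|+\varepsilon_i.$$

Since $t-(t-c)_+=\min\{t,c\}$, we have, for $h_j\le1$,

$$\|x^{i+1}-x^i\|\le\lambda_i,\qquad h_jr_j(x^i)\le\lambda_i. \tag{2.6}$$

**2.6 Lemma** Let $0\le m<n$, let (A) hold for $m<l<j$, and let the vectors $y^i$ in (2.1) be arbitrary. Suppose that $\theta\le1/(24\Gamma\tau)$, that $h_{m+1}\le\theta$, and that $h_{j+1}\le\theta h_j$ for $m<j<n$. Then

$$\sum\lambda_i\le\tfrac32\,\Gamma\Big(\operatorname{dist}(x^0,S)+\sum g_i\Big), \tag{2.7}$$

where both sums run over the slow steps in any finite initial part of the run.

**Proof** Let $\delta=\operatorname{dist}(x^0,S)$ and $R=\sum\lambda_i$, and define

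$$d_j(x)=\operatorname{dist}\big(x_j,J_j(x_{>j})\big),\qquad c_j=(1+K)^{j-m-1},\qquad V=\sum_{j>m}c_jd_j.$$

By Lemma 2.5, $d_j$ is $K$-Lipschitz and vanishes on $S$. Hence $V(x^0)\le(\Gamma-1)\delta$. Only slow steps change $V$.

Consider a slow step $i$ with $j=j_i$. The map $t\mapsto(t-h_j\phi_j(t,x^i_{>j}))_+$ is nondecreasing and fixes each point of $J_j(x^i_{>j})$. It moves every other $t\ge0$ toward that interval, and by monotonicity it does not pass the nearer endpoint. The value $x_j^{i+1}$ differs from the image of $x^i_j$ by at most $\varepsilon_i$. Therefore

$$d_j(x^{i+1})\le d_j(x^i)-\lambda_i+2\varepsilon_i.$$

For $l<j$ the function $d_l$ increases by at most $K\lambda_i$, and for $l>j$ it is unchanged. Since $c_j-K\sum_{m<l<j}c_l=1$, we get $V(x^{i+1})\le V(x^i)-\lambda_i+2c_n\varepsilon_i$. Summation yields

$$R\le(\Gamma-1)\delta+2c_n\sum\varepsilon_i. \tag{2.8}$$

By Lemma 2.5(iii),

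$$\varepsilon_i\le g_i+Kh_j\sum_{m<l<j}r_l(x^i).$$

Fix $m<l<j$, and cut the run into stretches by starting a new stretch at each update of $l$. At the start of the first stretch, $r_l\le\delta$. At the start of a stretch that begins with an update $i'$ of $l$, (2.6) gives $r_l\le\lambda_{i'}/h_l$. Within a stretch, $r_l$ increases by at most the total length of the slow steps in that stretch. By (A), each stretch contains at most $\tau$ updates of $j$. Thus

$$\sum_{i:\,j_i=j}r_l(x^i)\le\tau\big(\delta+R^{(l)}/h_l+R\big),$$

where $R^{(l)}$ is the part of $R$ due to updates of $l$. Because $\sum_{j>l}h_j\le2\theta h_l$ and $\sum_{l>m}h_l\le2\theta\le1$, it follows that

$$\sum\varepsilon_i\le\sum g_i+2K\tau\theta(\delta+2R).$$

Insert this in (2.8) and use $2c_n\le\Gamma$ and $Kc_n\le\Gamma$. The result is

$$R\le(\Gamma-1)\delta+\Gamma\sum g_i+\tfrac16(\delta+2R),$$

which implies (2.7). ∎

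We can now prove the principal convergence result.

**2.7 Convergence Theorem** Let $M$ have nonnegative pivots, let (1.1) be solvable, and let the schedule be $\tau$-admissible. Suppose that

$$h_1\le\theta/\mu,\qquad h_{j+1}\le\theta h_j\quad(1\le j<n),\qquad \theta=\frac1{24(1+K)^n\tau}. \tag{2.9}$$

Then, for every $x^0\ge0$:

(i) $\displaystyle\sum_{i=0}^\infty\|x^{i+1}-x^i\|\le2(1+K)^n\operatorname{dist}(x^0,S)$.

(ii) The sequence $\{x^i\}$ converges to a solution of (1.1).

(iii) If the schedule is also partially asynchronous with some bound $k$, the convergence is R-linear.

**Proof** (i) Apply Lemma 2.6 with $m=0$. Here $g_i\le h_{j_i}\|y^i-x^i\|$. By (2.2), (2.6) and (B), on every finite initial part of the run,

$$\sum g_i\le\tau\Big(\sum_jh_j\Big)\sum\lambda_i\le\frac1{12\Gamma}\sum\lambda_i. \tag{2.10}$$

So (2.7) gives $\frac78\sum\lambda_i\le\frac32\Gamma\operatorname{dist}(x^0,S)$, and (i) follows from (2.6).

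(ii) By (i) the sequence converges, and we have seen that its limit is a solution.

(iii) Let $R_a=\sum_{i\ge a}\lambda_i$, which is finite, and let $a\ge k$. The steps from $a$ on miss no step earlier than $a-k$. Applying Lemma 2.6 to the run that starts at $x^a$, and counting as in (2.10), we obtain

$$R_a\le\tfrac32\Gamma\operatorname{dist}(x^a,S)+\tfrac18R_{a-k}.$$

Each component $l$ is updated among the steps $a-k,\dots,a-1$. Hence (2.6) gives $r_l(x^a)\le(1+1/h_l)(R_{a-k}-R_a)$. By Lemma 2.5(iii),

$$|\min\{x^a_j,w_j(x^a)\}|\le r_j(x^a)+K\sum_{l<j}r_l(x^a).$$

Theorem 2.4 now provides a constant $C$ such that, for all large $a$,

$$R_a\le C(R_{a-k}-R_a)+\tfrac18R_{a-k}.$$

Thus $R_a\le\frac{C+1/8}{C+1}R_{a-k}$. The distance from $x^a$ to the limit is at most $R_a$. ∎

The steps (2.9) do not depend on $q$ or $x^0$. For $p$ processors with cyclic assignment, they do not depend on the delays or on the number of sweeps between synchronizations either.

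A leading H-matrix block does not need small steps. For its components we assume that $y^i_j=x^i_j$ when $j=j_i$. This assumption is implicit in the use of Baudet's theorem in [8], and it cannot be dropped there. For $n=1$ and $M=h_1=1$, three steps with the same outdated value multiply a small error about a positive solution by $-2$.

**2.8 Theorem** Let $M$ have nonnegative pivots and let $1\le m\le n$. Suppose that the leading $m\times m$ block $M_0$ has positive diagonal $D$ and that $\rho(B)<1$ for $B=D^{-1}|M_0-D|$. For $j\le m$ let

$$h_j=\omega/M_{jj},\qquad 0<\omega<\frac2{1+\rho(B)}.$$

Consider schedules such that $s(i,l)\ge i-k$, such that $y^i_{j_i}=x^i_{j_i}$ whenever $j_i\le m$, and such that (A) holds for the pairs $l<j$ with $j>m$.

There is a $\theta>0$, depending only on $M,m,\omega,k,\tau$, with the following property. If $h_{m+1}\le\theta/\mu$ and $h_{j+1}\le\theta h_j$ for $m<j<n$, then Algorithm 2.1 converges to a solution from every $x^0\ge0$ whenever (1.1) is solvable.

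**Proof** The nonnegative matrix $|1-\omega|I+\omega B$ has spectral radius less than 1, so it strictly decreases every component of some positive vector. Extend that vector by small positive components to $v\in R^n$. Then, for some $\gamma<1$,

$$\sum_l|I_{jl}-h_jM_{jl}|\,v_l\le\gamma v_j\qquad(j\le m).$$

Let $\|x\|_v=\max_l|x_l|/v_l$. Define $\xi^i$ by back substitution:

$$\xi^i_{>m}=x^i_{>m},\qquad \xi^i_j=a_j(\xi^i_{>j})\quad(j=m,\dots,1).$$

This is a Lipschitz function of $x^i_{>m}$, with a constant depending only on $K$ and $n$. We have $r_j(\xi^i)=0$ for $j\le m$. By Lemma 2.5(iii), therefore,

$$\xi_j^i=\big(\xi_j^i-h_jw_j(\xi^i)\big)_+\quad(j\le m),\qquad w_j(\xi^i)=f_j^{m+1}(x^i)\quad(j>m).$$

Consequently, for any $a$ and any step $i$ with $j=j_i\le m$,

$$|x_j^{i+1}-\xi_j^a|\le\gamma v_j\|y^i-\xi^a\|_v. \tag{2.11}$$

Put $\Delta_i=\max\{\|x^s-\xi^i\|_v:(i-k)_+\le s\le i\}$. For $a\le b$, let $\ell(a,b)$ be the total length of the slow steps in $[a,b)$, and let $c=1/\min_l v_l$. Induction using (2.11) gives

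$$\|x^s-\xi^a\|_v\le\Delta_a+c\,\ell(a,b)\qquad\big((a-k)_+\le s\le b\big).$$

Once every $j\le m$ has been updated in $[a,s)$, (2.11) improves this bound to $\gamma\Delta_a+c\,\ell(a,b)$. Moreover, $\|\xi^b-\xi^a\|_v$ is at most a constant times $\ell(a,b)$. So, with $C$ depending only on $M$ and $v$,

$$\Delta_b\le\Delta_a+C\ell(a,b), \tag{2.12}$$

$$\Delta_b\le\gamma\Delta_a+C\ell(a,b)\quad\text{if every }j\le m\text{ is updated in }[a,b-k). \tag{2.13}$$

Let $N=n\tau+k$. If $[a,b)$ contains $N$ slow steps, then $[a,b-k)$ contains more than $(n-m)\tau$ of them, and (2.13) applies by (A).

Take a finite initial part of the run, and let $R$ be the sum of its $\lambda_i$. Use (2.12) with $a=0$ for its first $N$ slow steps. For every later slow step $b$, use (2.13) with $a$ equal to the $N$th slow step before $b$. Summing gives

$$(1-\gamma)\sum_{i\text{ slow}}\Delta_i\le N(\Delta_0+2CR).$$

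For a slow step, $g_i=h_j|w_j(y^i)-w_j(\xi^i)|\le\theta\|v\|\Delta_i$. Choose $\theta\le1/(24\Gamma\tau)$ so that $6\Gamma\theta\|v\|NC\le1-\gamma$. Lemma 2.6 then bounds $R$ independently of the part chosen. (If $m=n$, there are no slow steps and $R=0$.)

Thus the slow steps have finite total length, and $\xi^i$ converges. By (2.12), $\{\Delta_i\}$ is bounded. Letting first $b$ and then $a$ tend to infinity in (2.13) gives $\limsup\Delta_i\le\gamma\limsup\Delta_i$. Hence $\Delta_i\to0$, and $x^i$ converges to a solution. ∎

For $m=n$, the conditions involving $\tau$ and $\theta$ are void, and the pivot condition holds automatically. Theorem 2.8 is then Theorem 2.5 of [8], with the extended range of $\omega$ noted there.

## 3. Necessity of the Pivot Condition and of the Grading

The converse results use only schedules of a simple form. In a *$\tau$-batch*, component 1 is updated $N_1$ times, then component 2 is updated $N_2$ times, and so on, where $1\le N_j\le\tau$. Every step takes for $y^i$ the vector $x$ held at the start of the batch. The effect of the batch is

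$$x\mapsto\big(x-Hw(x)\big)_+,\qquad H=\operatorname{diag}(N_jh_j). \tag{3.1}$$

Let $\mathcal H$ be the set of these matrices $H$. Any succession of $\tau$-batches is $\tau$-admissible and is partially asynchronous with bound $n\tau$.

**3.1 Lemma** Let $M$ be sufficient and $\tau\ge2$. Suppose that, for the given step lengths, every run of $\tau$-batches converges whenever (1.1) is solvable. Let $M_\alpha$ be nonsingular. Then:

(i) Every finite product of matrices $I-H_\alpha M_\alpha$, with $H\in\mathcal H$, has spectral radius at most 1.

(ii) The matrices $(I+tH_\alpha M_\alpha)^{-1}$, with $H\in\mathcal H$ and $t>0$, exist, and every finite product of them has spectral radius at most 1.

**Proof** (i) By passing to the diagonal blocks of a block triangular form, we may assume that $M_\alpha$ is irreducible or of order one.

Let $W$ be the subspace of vectors whose images under all the products form a bounded set. It is invariant under each $I-H_\alpha M_\alpha$. Taking differences shows that it is invariant under each $e_je_j^TM_\alpha$, $j\in\alpha$. If $W\ne\{0\}$, nonsingularity puts some $e_j$ in $W$, and irreducibility then puts all of them in $W$. In that case every product has bounded powers and (i) holds. So suppose that $W=\{0\}$. We construct a run that does not converge.

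Let $z$ equal 1 on $\alpha$ and 0 elsewhere, and choose $q$ so that $w_j(z)=1-z_j$ for all $j$. Then $z\in S$. For any $z'\in S$, the vector $u=z'-z$ satisfies

$$u_j(Mu)_j=-z'_jw_j(z)-z_jw_j(z')\le0.$$

By sufficiency these products vanish. So $z'$ vanishes off $\alpha$ and $M_\alpha u_\alpha=0$. Hence $S=\{z\}$.

There is an $\eta>0$ such that any batch starting within distance $\eta$ of $z$ sets the components off $\alpha$ to zero. We also choose $\eta$ so small that, if those components are already zero, the batch multiplies $x_\alpha-z_\alpha$ by $I-H_\alpha M_\alpha$.

If $x_j\ne1$ for some $j\in\alpha$, at most one value of $N_j$ makes component $j$ of (3.1) equal to 1. Starting with $x_\alpha\ne z_\alpha$, we can therefore choose batches so that $x_\alpha\ne z_\alpha$ after each of them. Continued forever, this run would converge by hypothesis, and its limit would be $z$. After finitely many batches, then, $x$ vanishes off $\alpha$ and $0<\|x-z\|\le\eta/2$.

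Since $W=\{0\}$, finitely many further batches give $\|x-z\|>\eta$. Stop at the first such batch. At that point $x$ still vanishes off $\alpha$, so $x_\alpha\ne z_\alpha$. Alternating the two phases forever gives a run that does not converge, a contradiction.

(ii) By (i), the series

$$(I+tH_\alpha M_\alpha)^{-1}=\sum_{\nu=0}^\infty\frac{t^\nu}{(1+t)^{\nu+1}}(I-H_\alpha M_\alpha)^\nu$$

converges absolutely. Its coefficients are positive and sum to 1. So any product $P$ of such inverses, and any power of $P$, is a countable convex combination of the identity and of products as in (i). Hence $|\operatorname{tr}P^\nu|\le n$ for all $\nu$.

The function $\sum_\nu s^\nu\operatorname{tr}P^\nu$ is therefore analytic for $|s|<1$. It equals $\sum_\zeta(1-s\zeta)^{-1}$, where $\zeta$ runs over the eigenvalues of $P$. Thus $\rho(P)\le1$. ∎

**3.2 Characterization Theorem** For a sufficient matrix $M$ the following are equivalent.

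(a) For every $k$ there are $\omega$ and $E$ such that Algorithm 2.1 converges for every $q$ for which (1.1) is solvable, every $x^0\ge0$, and every partially asynchronous schedule with bound $k$.

(b) $\Pi M\Pi^T$ has nonnegative pivots for some permutation matrix $\Pi$.

**Proof** Statement (a) is unaffected by renumbering, so Theorem 2.7 shows that (b) implies (a).

Assume (a), and for each $\tau$ take step lengths that work for $k=n\tau$. Along a subsequence $\tau\to\infty$ they are ordered by size in the same way. Renumber so that $h_1\ge\dots\ge h_n$, and suppose that $M$ does not have nonnegative pivots in this numbering.

By Lemma 2.3 there is a sufficient $A\in\mathcal M_j$ with $A_{jj}\le0$ whose first row or column is nonzero. Testing with $u=e_j$ gives $A_{jj}=0$. Choose $l>j$ with $(A_{jl},A_{lj})\ne(0,0)$. We claim that

$$A_{jl}A_{lj}<0.$$

If $A_{lj}\ne0$ and $A_{jl}A_{lj}\ge0$, the vector $u=e_l-sA_{lj}e_j$ violates sufficiency for large $s$. If $A_{jl}\ne0$, the same argument applies to $A^T$. This proves the claim.

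Let $\beta\subset\{1,\dots,j-1\}$ be the set of indices at which a Schur complement was taken in forming $A$, and let $\alpha=\beta\cup\{j,l\}$. The Schur complement of $M_\beta$ in $M_\alpha$ is the nonsingular matrix $A_{\{j,l\}}$. So $G=M_\alpha^{-1}$ exists, and its trailing $2\times2$ block is $A_{\{j,l\}}^{-1}$. In particular,

$$G_{ll}=0,\qquad G_{jl}G_{lj}=-c^2\quad\text{for some }c>0.$$

Let $N=\lfloor(\tau/4)^{1/n}\rfloor$ and $\eta_i=N^{n-i}h_i$. Then $\eta_i/\eta_{i'}\to\infty$ for $i<i'$. For $\nu\in\{1,4\}$, let $H^\nu\in\mathcal H$ be $\operatorname{diag}(\eta_i)$ with its $l$th entry multiplied by $\nu$. Put

$$\kappa=\sqrt{\eta_j\eta_l},\qquad\sigma=\sqrt{\eta_j/\eta_l},\qquad\Sigma=\operatorname{diag}(1,\dots,1,\sigma),\qquad X_\nu=\kappa\,\Sigma\,(H^\nu_\alpha M_\alpha)^{-1}\Sigma^{-1}.$$

The columns of $X_\nu$ behave as follows when $\tau\to\infty$.

- Column $i\in\beta$ is $(\eta_j/\eta_i)\,\sigma^{-1}\Sigma Ge_i$, which tends to $0$.
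- Column $j$ is $\sigma^{-1}\Sigma Ge_j$, which tends to $G_{lj}e_l$.
- Column $l$ is $\Sigma Ge_l/\nu=g/\nu$, where $g=Ge_l$. Here we used $G_{ll}=0$.

Thus

$$X_\nu\to Y_\nu=G_{lj}e_le_j^T+ge_l^T/\nu.$$

Both limits have as their range the plane with basis $g,\ ce_l$. Since $Y_\nu g=-c^2e_l$ and $Y_\nu e_l=g/\nu$, the eigenvalues of $Y_\nu$ are zero or purely imaginary. In the stated basis, the restriction of $Y_\nu$ to the plane has the inverse

$$Z_\nu=\frac1c\begin{pmatrix}0&-1\\ \nu&0\end{pmatrix}.$$

For each fixed $t>0$,

$$\Sigma\big(I+(t/\kappa)H^\nu_\alpha M_\alpha\big)^{-1}\Sigma^{-1}=X_\nu(X_\nu+tI)^{-1}\to Y_\nu(Y_\nu+tI)^{-1}.$$

The limit leaves the plane invariant and acts on it as $(I+tZ_\nu)^{-1}$. By Lemma 3.1(ii) and continuity of the spectral radius, every finite product of the matrices $(I+tZ_\nu)^{-1}$ has spectral radius at most 1.

Because $\exp(-tZ)=\lim_{r\to\infty}(I+tZ/r)^{-r}$, the same bound holds for $\exp(-t_1Z_1)\exp(-t_4Z_4)$ with any $t_1,t_4>0$. But for $t_\nu=\pi c/(2\sqrt\nu)$ this product is

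$$\begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}0&1/2\\-2&0\end{pmatrix}=\begin{pmatrix}-2&0\\0&-1/2\end{pmatrix},$$

whose spectral radius is 2. This contradiction proves (b). ∎

Condition (b) can fail even for a positive semidefinite matrix with unit diagonal. Consider

$$M=\begin{pmatrix}1&2&1&1\\0&1&1&1\\1&1&1&2\\1&1&0&1\end{pmatrix},$$

whose symmetric part is the matrix of ones. Every principal minor of order three equals 1. Every principal minor with one index from $\{1,2\}$ and one from $\{3,4\}$ equals 0. In any numbering, take the last index, its partner in these two pairs, and one further index. The resulting submatrix is nonsingular and has a singular leading $2\times2$ block, so it has no $LDU$ factorization. For this $M$ and large $k$, no $\omega$ and $E$ give the convergence described in (a).

Finally, the form of (2.9) and its dependence on $\tau$ cannot be improved in general.

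**3.3 Proposition** Let $M$ be the positive definite matrix with $1$ on the diagonal, $2$ above it and $-2$ below it, and let $\tau\ge2$. Suppose that all $\tau$-admissible runs converge for all $q$. Then the step lengths, arranged in decreasing order, satisfy

$$h_{(1)}\le2/\tau,\qquad h_{(j+1)}\le(c_0/\tau)\,h_{(j)}\quad(1\le j<n),$$

where $c_0$ is an absolute constant.

**Proof** Lemma 3.1(i) with $\alpha=\{j\}$ gives $|1-\tau h_j|\le1$, which is the first bound.

Now let $\alpha=\{j,l\}$ with $j<l$, and choose $t$ so that $tH_\alpha=\operatorname{diag}(s,1/s)$. Then

$$(I+tH_\alpha M_\alpha)^{-1}=P(s):=\frac1{6+s+1/s}\begin{pmatrix}1+1/s&-2s\\2/s&1+s\end{pmatrix}.$$

As $s,s'\to\infty$,

$$P(s)P(1/s')\to\begin{pmatrix}0&-2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\2&0\end{pmatrix},$$

and this limit has spectral radius 4. So there is an absolute constant $c_0$ such that $\rho(P(s)P(1/s'))>1$ whenever $s^2,s'^2>c_0$.

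The choices $(N_j,N_l)=(\tau,1)$ and $(1,\tau)$ give $s^2=\tau h_j/h_l$ and $s'^2=\tau h_l/h_j$. By Lemma 3.1(ii), the smaller of these two numbers is at most $c_0$. Applying this to each pair of neighbours in the decreasing order gives the second bound. ∎

We close with three remarks on the scope of the results.

(a) The steps (2.9) are extremely small for large $n$, and we make no claim of practical efficiency. Proposition 3.3 shows that a ratio of order $1/\tau$ can be necessary. It does not show that the factor $(1+K)^n$ is necessary.

(b) When a matrix with nonnegative pivots is an H-matrix with positive diagonal bordered by a few rows and columns, Theorem 2.8 confines the small steps to the bordering components.

(c) The converse assumes that $M$ is sufficient and uses schedules with unequal update frequencies. It does not determine the exact class among all matrices, nor the class for strictly cyclic updating.
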